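# A Square-Root Depth Limit for the I.I.D. Initialization of Non-Negative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative weights make a network monotonic, but they also correlate its features. Wargnier-Dauchelle et al. expressed this correlation through the mean and variance of the weights. Their formula leaves room for a sparse or heavy-tailed law that would avoid the problem at any depth. We show that, for the network actually drawn, the best achievable depth at width $n$ is $n^{1/2+o(1)}$. The result concerns bias-free fully connected networks that are linear, or in which a fair coin gives each neuron the ReLU or its mirror image. For every i.i.d. non-negative weight law, with no moment assumption, the output gradients align beyond depth $\sqrt n\log^9 n$, and on a Gaussian input one sign carries almost all the output. Conversely, Bernoulli weights keep the gradients decorrelated at every depth $o(\sqrt n)$. When exactly half of the neurons are mirrored, we prove a collapse in expectation at the optimal rate $\Theta(1/\sqrt n)$ per layer, for weights of finite mean and arbitrary i.i.d. biases.

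*Keywords:* Monotonic network, Weights initialization, Rank collapse, Products of random matrices

## 1. Introduction

A monotonic network is easier to explain than a general one, since raising an input can never lower the output. The usual construction takes non-negative weights. In [1, 2], an activation $r(t)$ is used on some channels and its mirror image $-r(-t)$ on the others, so that the network need not be convex. Standard initializations such as [3] rely on centered weights and are then unavailable.

In [1, Prop. 2.2], Wargnier-Dauchelle et al. compute the correlation created by a layer of i.i.d. weights with non-zero mean. They observe that it is already high after two layers, and they rescale each layer to control the variance. Rescaling leaves the correlation unchanged, so one can ask how much a better weight law could achieve. In [4], a related second-moment analysis of input-convex networks leads to log-normal weights whose variance is of order $n$ times their squared mean. We will see that second moments can be misleading at such ratios.

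The question also belongs to the theory of random matrix products. In fixed dimension, products of positive matrices become rank one by the contraction arguments of [5, 6], at a rate that depends on the law. In [7], i.i.d. positive entries are studied, and large-dimension results are obtained for stable laws and their perturbations. For centered Gaussian entries, the two top Lyapunov exponents differ by order $1/n$ [8], so the depth scale is $n$. To our knowledge, no depth bound valid for all non-negative laws was available.

In this work, we determine the exponent of this depth for fully connected networks.

1/ We prove that every i.i.d. non-negative law collapses once the depth is much larger than $\sqrt n\log^9 n$ (Proposition 3.1). The law may depend on the width and on the layer. The network is bias-free, and is either linear or has a (leaky) ReLU mirrored at random.

2/ We show that a Bernoulli law avoids collapse up to depth $o(\sqrt n)$ in the linear and ReLU cases (Proposition 3.2).

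3/ For the exact half-and-half split of [1], with finite-mean weights and i.i.d. biases, we prove a bound in expectation with an explicit rate of optimal order (Proposition 3.3).

Several tools are borrowed. Treating ReLU gates as random masks and counting paths follows [9], where symmetric weights are used. Bounding influences by a martingale is the idea of [10], and has a precursor in percolation [11]. Reading an $\ell_1$ distance with Cauchy variables comes from [12]. The tilted square-root moment is in the spirit of [13]. The scale $\sqrt n$ of our example is also the duration of a critical mean-field epidemic [14].

## 2. Methodology

Section 2.1 defines the networks and reduces their Jacobian to a product of independent matrices. Section 2.2 explains why second moments give no universal limit. Section 2.3 contains the main estimate, for two non-negative inputs and two outputs. Section 2.4 extends it to a signed input.

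Throughout, $n\ge4$ is even and $C,c>0$ are absolute constants that may change from line to line. For a vector or a matrix, $|\cdot|$ is the sum of the absolute values of the entries and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $v=v_+-v_-$ for positive and negative parts, and $\odot$ for the entrywise product.

### 2.1. Random non-negative networks

#### 2.1.1. Architecture

Fix $\alpha\in[0,1]$ and let $r(t)=\max(t,\alpha t)$. Thus $\alpha=0$ is the ReLU and $\alpha=1$ is the linear case. The network is

$$h^0=x\in\mathbb R^n,\qquad h^\ell=\phi_\ell(W_\ell h^{\ell-1})\quad(1\le \ell<L),\qquad F(x)=W_Lh^{L-1}.$$

The $n\times n$ matrices $W_\ell$ are independent, and each has i.i.d. entries in $[0,\infty)$. Their laws are otherwise arbitrary. Each coordinate of $\phi_\ell$ is $r(t)$ or $-r(-t)$, chosen independently of the weights in one of two ways.

- **Random split:** each neuron tosses its own fair coin.
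- **Exact split:** the first $n/2$ neurons use $r$ and the others its mirror, as in [1].

Let $D_\ell$ be the diagonal matrix of the right derivatives of the activations at input $x$, and let

$$J(x)=W_LD_{L-1}W_{L-1}\cdots D_1W_1.$$

Then $F(x)=J(x)x$. A small non-negative change of $x$ leaves every $D_\ell$ unchanged, so $J(x)$ is the Jacobian wherever $F$ is differentiable.

We call *non-negative product* any matrix $X_m\cdots X_1$ with $X_\ell=D_\ell W_\ell$, where the $W_\ell$ are as above, each $D_\ell$ is diagonal with i.i.d. non-negative entries, and all these matrices are independent. The choice $D_\ell=I$ is allowed.

**Proposition 2.1.** *With the random split and an input $x$ independent of the network, $J(x)$ is a non-negative product and is independent of $x$.*

*Proof.* Condition on $x$, on all weights, and on the coins of the layers before $\ell$. The pre-activations of layer $\ell$ are then fixed. For each neuron, one side of its coin gives slope $1$ and the other gives slope $\alpha$. Hence the conditional law of $D_\ell$ is always the same, with i.i.d. entries. Take $D_L=I$. □

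#### 2.1.2. Metrics

For a matrix $Z$ with rows $z_i$ and a vector $v$, define

$$\operatorname{corr}(Z)=\frac{\|ZZ^T\|^2}{\|Z\|^4}=\sum_{i,j}\frac{\|z_i\|^2\|z_j\|^2}{\|Z\|^4}\cos^2\angle(z_i,z_j),\qquad \operatorname{bal}(v)=\frac{\min(\|v_+\|^2,\|v_-\|^2)}{\|v\|^2}.$$

A dead network counts as collapsed: $\operatorname{corr}(0)=1$ and $\operatorname{bal}(0)=0$.

For a linear network with white input, $\operatorname{corr}(J)$ is the mean squared correlation of the output features, weighted by their variances. It equals $1$ exactly when $J$ has rank at most one. The quantity $\operatorname{bal}\in[0,1/2]$ is the share of energy carried by the minority sign.

Multiplying a layer by a positive number changes neither metric, even if this number depends on the weights and on a minibatch. Propositions 3.1 and 3.2 therefore also hold after the rescaling procedure of [1].

### 2.2. The limits of second moments

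Apply [1, Prop. 2.2] to a linear network with standard Gaussian input and weights of mean $\mu_w>0$ and variance $\sigma_w^2$. The correlation $c_\ell$ of two features, taken jointly over inputs and weights, satisfies $c_0=0$ and

$$c_{\ell+1}=\frac{1+(n-1)c_\ell}{\sigma_w^2/\mu_w^2+1+(n-1)c_\ell}.$$

If $\sigma_w^2\ge 2n\mu_w^2$, induction gives $c_\ell\le1/n$ at every depth. The formula thus suggests that a sufficiently dispersed law solves the problem. Proposition 3.1 shows that this fails for a typical draw of the weights. Its proof replaces moments by quantiles.

### 2.3. Two inputs and two outputs

For a non-negative $2\times2$ matrix $M$, let $\delta(M)=|\det M|/|M|^2\le 1/4$, with $\delta(0)=0$.

**Proposition 2.2.** *Let $0<K\le\sqrt n$ and let $\Pi$ be a non-negative product of length $m\ge K\sqrt n+1$. For all fixed non-negative $n\times2$ matrices $U$ and $V$,*

$$\mathbb E\,\delta(V^T\Pi U)^2\le 41K^{-2/5}.$$

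The idea is to cut the product at a hidden layer. The neurons whose forward and backward values are both moderate contribute an almost rank-one matrix. So, if $\delta$ is large, the few remaining neurons have a large influence on the output. By monotonicity, this cannot happen at too many layers.

*Proof.* Write $M=V^T\Pi U$, $\delta=\delta(M)$ and $q=K^{1/5}/\sqrt n<1$. For $1\le\ell<m$, let $a_i,b_i\in\mathbb R_+^2$ be the $i$-th rows of $X_\ell\cdots X_1U$ and of $(X_m\cdots X_{\ell+1})^TV$. Then

$$M=\sum_i b_ia_i^T,\qquad |M|=\sum_i|a_i||b_i|.$$

Let $f_i=|a_i||b_i|/|M|$, with $f_i=0$ if $M=0$, and let $f(S)=\sum_{i\in S}f_i$.

Let $\mathcal F_\ell$ be generated by the $D_j,W_j$ with $j<\ell$. Let $\mathcal G_\ell$ be generated by $D_{\ell+1}$ and the $D_j,W_j$ with $j>\ell+1$. Given $\mathcal F_\ell$, the vector $a_i$ depends only on row $i$ of $X_\ell$. Given $\mathcal G_\ell$, the vector $b_i$ depends only on column $i$ of $W_{\ell+1}$. Given both, $(a_i)$ and $(b_i)$ are two independent i.i.d. families.

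Choose an $\mathcal F_\ell$-measurable quantile $t\ge0$ such that

$$\mathbb P(|a_i|>t\mid\mathcal F_\ell)\le q\le\mathbb P(|a_i|\ge t\mid\mathcal F_\ell).$$

Choose $t'$ in the same way for $|b_i|$ given $\mathcal G_\ell$. Put $A_\ell=\{i:|a_i|>t\}$ and $B_\ell=\{i:|b_i|>t'\}$.

*Step 1: the moderate neurons.* Condition on $\mathcal F_\ell$ and $\mathcal G_\ell$, and let

$$M'=\sum_{i\notin A_\ell\cup B_\ell}b_ia_i^T,\qquad Y=\sum_i\min(|a_i|,t)\min(|b_i|,t')\le|M|.$$

By independence, $R=\mathbb EM'$ has rank at most one, and $\nu=\mathbb EY\ge nq^2tt'$. The summands of $M'$ and $Y$ have norm at most $tt'$, so

$$\max\big(\mathbb E\|M'-R\|^2,\ \operatorname{Var}Y\big)\le tt'\nu\le\frac{\nu^2}{nq^2}.\tag{1}$$

The first singular value of $M$ is at most $|M|$ and the second is at most $\|M-R\|$. For $M\ne0$, this gives

$$\delta\le f(A_\ell)+f(B_\ell)+e,\qquad e=\|M'-R\|/|M|.$$

Multiplying by $\delta$ and using $2\delta e\le\delta^2+e^2$, we get $\delta^2\le2\delta\,(f(A_\ell)+f(B_\ell))+e^2$.

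If $\nu=0$, then $M'=R=0$. Otherwise, by (1), the term $e^2$ contributes at most $4/(nq^2)$ in expectation on the event $Y\ge\nu/2$. The opposite event has probability at most $4/(nq^2)$, and there we use $\delta^2\le1/16$. Removing the conditioning,

$$\mathbb E\delta^2\le2\,\mathbb E[\delta f(A_\ell)]+2\,\mathbb E[\delta f(B_\ell)]+\frac5{nq^2}.\tag{2}$$

*Step 2: the influence of the large neurons.* Fix $\theta\in\{(2,1),(1,2)\}$ and $\tau\in(0,1)$. Define

$$G=\operatorname{sign}\Big(\sum_j\langle\theta,b_j\rangle\,(a_{j,1}-\tau|a_j|)\Big)\in\{-1,0,1\}.$$

This is a function of $M$, so it does not depend on the cut $\ell$. Let $G_{\ell,i}$ be the same sign with the term $j=i$ removed, and let

$$\xi_{\ell,i}=\operatorname{sign}(a_{i,1}-\tau|a_i|)\,\mathbf 1_{i\in A_\ell},\qquad\bar\xi_\ell=\mathbb E[\xi_{\ell,i}\mid\mathcal F_\ell]\in[-q,q].$$

We use three facts.

- Since $\langle\theta,b_i\rangle\ge0$, we have $(G-G_{\ell,i})\xi_{\ell,i}=|G-G_{\ell,i}|\mathbf 1_{i\in A_\ell}$.
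- Since $G_{\ell,i}$ does not involve row $i$ of $X_\ell$, we have $\mathbb E[G_{\ell,i}(\xi_{\ell,i}-\bar\xi_\ell)]=0$.
- The variables $\xi_{\ell,i}-\bar\xi_\ell$ are pairwise orthogonal and have second moment at most $q$. They are conditionally independent within a layer and are martingale differences across layers.

The last two facts and the Cauchy–Schwarz inequality give

$$\sum_{\ell,i}\mathbb E\big[(G-G_{\ell,i})(\xi_{\ell,i}-\bar\xi_\ell)\big]=\mathbb E\Big[G\sum_{\ell,i}(\xi_{\ell,i}-\bar\xi_\ell)\Big]\le\sqrt{nq(m-1)}.$$

Put $\Delta_{\ell,i}=\int_0^1|G-G_{\ell,i}|\,d\tau$. Using the first fact and integrating over $\tau$,

$$\sum_\ell\mathbb E\sum_{i\in A_\ell}\Delta_{\ell,i}\le\sqrt{nq(m-1)}+q\sum_{\ell,i}\mathbb E\Delta_{\ell,i}.\tag{3}$$

We now compute $\Delta_{\ell,i}$, which vanishes if $f_i=0$. For $f_i>0$, set

$$T_\theta=\sum_j\langle\theta,b_j\rangle|a_j|,\quad\rho_\theta=\frac1{T_\theta}\sum_j\langle\theta,b_j\rangle a_{j,1},\quad\omega_i=\frac{\langle\theta,b_i\rangle|a_i|}{T_\theta},\quad g_i=\frac{a_{i,1}}{|a_i|}.$$

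Then $G=\operatorname{sign}(\rho_\theta-\tau)$. If $\omega_i<1$, write $\rho_\theta=\omega_ig_i+(1-\omega_i)\rho'$, where $\rho'\in[0,1]$ is the same ratio without neuron $i$. In this case $\Delta_{\ell,i}=2|\rho_\theta-\rho'|=2\omega_i|g_i-\rho'|$. If $\omega_i=1$, then $\Delta_{\ell,i}=1$ and $g_i=\rho_\theta$. In both cases,

$$\omega_i|g_i-\rho_\theta|\le\Delta_{\ell,i}\le2\omega_i.$$

The upper bound shows that the right side of (3) is at most $\sqrt{nq(m-1)}+2q(m-1)$.

For the left side, let $\theta,\theta'$ be the two allowed vectors. For each of them, $\omega_i\ge f_i/2$. Since $T_\theta+T_{\theta'}=3|M|$, we also have

$$|g_i-\rho_\theta|+|g_i-\rho_{\theta'}|\ge|\rho_\theta-\rho_{\theta'}|=\frac{3|\det M|}{T_\theta T_{\theta'}}\ge\frac43\,\delta.$$

Adding (3) for $\theta$ and $\theta'$, we obtain

$$\sum_\ell\mathbb E[\delta f(A_\ell)]\le3\sqrt{nq(m-1)}+6q(m-1).\tag{4}$$

The same bound holds for $B_\ell$. To see this, replace $M$ by $M^T$, exchange $a$ and $b$, use column $i$ of $W_{\ell+1}$ in place of row $i$ of $X_\ell$, and reveal the $\mathcal G_\ell$ in decreasing order of $\ell$. The three facts are unchanged.

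*Step 3: averaging.* Averaging (2) over the $m-1$ cuts and using (4),

$$\mathbb E\delta^2\le12\sqrt{\frac{nq}{m-1}}+24q+\frac5{nq^2}\le41K^{-2/5}.\qquad\square$$

### 2.4. Signed inputs

Proposition 2.2 compares two signals through fixed outputs. Random outputs allow us to compare them neuron by neuron. We say that two non-negative vectors $p,p'$ *coexist* if both are non-zero and

$$n^{-4}\le\frac{|p|}{|p'|}\le n^4,\qquad\Big|\frac p{|p|}-\frac{p'}{|p'|}\Big|\ge1.$$

**Proposition 2.3.** *Let $\Pi$ and $K$ be as in Proposition 2.2, and let $u,u',y$ be fixed non-negative vectors. Then $p=y\odot\Pi u$ and $p'=y\odot\Pi u'$ coexist with probability at most $CK^{-2/5}\log^3n$.*

*Proof.* Put $\Lambda=4\log n$. Let $\log\lambda$ be uniform on $[-\Lambda-1,\Lambda+1]$, and let $\chi$ have i.i.d. standard Cauchy entries, with $\lambda,\chi,\Pi$ independent. Set $\zeta=\chi_+$ and

$$U=(u,\ \lambda u'),\qquad V=\big(y,\ y\odot\zeta/\log n\big).$$

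Fix a value of $\Pi$ for which $p,p'$ coexist, and write $\hat p=p/|p|$, $\hat p'=p'/|p'|$. Expanding the determinant gives

$$\delta(V^T\Pi U)\ge\frac{\lambda|p||p'|}{(|p|+\lambda|p'|)^2}\cdot\frac{|\langle\zeta,\hat p-\hat p'\rangle|/\log n}{\big(1+\langle\zeta,\hat p+\hat p'\rangle/\log n\big)^2}.$$

With probability $1/(\Lambda+1)$, we have $|\log(\lambda|p'|/|p|)|\le1$. The first factor is then at least $1/6$.

The variable $\langle\chi,\hat p-\hat p'\rangle$ is Cauchy with scale at least $1$, so its modulus is at least $1$ with probability at least $1/2$. As $\chi_+$ and $\chi_-$ have the same law, $|\langle\zeta,\hat p-\hat p'\rangle|\ge1/2$ with probability at least $1/4$.

Next, $\mathbb P(\max_i\zeta_i>8n)\le1/16$ and

$$\mathbb E[\zeta_i\mathbf 1_{\zeta_i\le8n}]=\frac{\log(1+64n^2)}{2\pi}\le2\log n.$$

By Markov's inequality, $\langle\zeta,\hat p+\hat p'\rangle\le64\log n$ with probability at least $7/8$.

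Therefore $\mathbb E_{\lambda,\chi}\,\delta^2\ge c/\log^3n$ whenever $p,p'$ coexist. Take the expectation over $\Pi$ and apply Proposition 2.2 for each value of $(\lambda,\chi)$. □

**Proposition 2.4.** *Let $1\le K\le\sqrt n$ and $\varepsilon=(\log^9n/K)^{2/5}$. Let $Z$ be a non-negative product of length $L\ge K\sqrt n$. For every fixed $s\in\mathbb R^n$,*

$$\mathbb P\Big(\min\big(|(Zs)_+|,|(Zs)_-|\big)>n^{-4}\,|Z(s_++s_-)|\Big)\le C\varepsilon.\tag{5}$$

*Proof.* Put $s_\ell=X_\ell\cdots X_1s$ and $y_\ell=(X_L\cdots X_{\ell+1})^T\mathbf 1$. Define

$$P_\ell=\langle y_\ell,(s_\ell)_+\rangle,\quad N_\ell=\langle y_\ell,(s_\ell)_-\rangle,\quad E_\ell=\min(P_\ell,N_\ell),\quad T=P_0+N_0.$$

The event in (5) is $E_L>n^{-4}T$. For $a<b$, let

$$p=y_b\odot X_b\cdots X_{a+1}(s_a)_+,\qquad p'=y_b\odot X_b\cdots X_{a+1}(s_a)_-.$$

Then $|p|=P_a$, $|p'|=N_a$ and $p-p'=y_b\odot s_b$. Between $a$ and $b$, the three quantities $P$, $N$ and $E$ therefore all decrease by exactly $\sum_i\min(p_i,p'_i)$.

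Suppose that $p,p'$ do not coexist. Either $E_a\le n^{-4}T$, or the normalized vectors are at $\ell_1$ distance less than $1$. In the second case, $\sum_i\min(p_i,p_i')\ge E_a/2$, so $E_b\le E_a/2$.

Let $k=\lceil4\log_2n\rceil$. We may assume $K\ge8k$, since (5) is otherwise trivial. Take $2k$ disjoint windows of length $m=\lfloor L/2k\rfloor$, so that $m-1\ge(K/4k)\sqrt n$. For each window $(a,b]$, the pair $(s_a,y_b)$ is independent of the matrices inside it. By Proposition 2.3, coexistence in this window has probability at most $C(k/K)^{2/5}\log^3n\le C\varepsilon$.

By Markov's inequality, with probability at least $1-C\varepsilon$ there are $k$ windows without coexistence. Then $E_L\le\max(n^{-4},2^{-k})T=n^{-4}T$. □

## 3. Results

### 3.1. Collapse for every weight law

**Proposition 3.1.** *Consider the bias-free network with the random split, any $\alpha\in[0,1]$ and any i.i.d. non-negative weight laws. Let $1\le K\le\sqrt n$, $L\ge K\sqrt n$ and $\varepsilon=(\log^9n/K)^{2/5}$.*

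*Assertion 1: For every input $x$, $\ \mathbb E\operatorname{corr}(J(x))\ge1-C\varepsilon$.*

*Assertion 2: For $x\sim\mathcal N(0,I)$, $\ \operatorname{bal}(F(x))\le n^{-2}$ with probability at least $1-C\varepsilon$.*

*Proof.* By Proposition 2.1, $Z=J(x)$ is a non-negative product. Let $s\sim\mathcal N(0,I)$ be independent of $Z$, and let $p(Z)$ be the conditional probability of the event in (5). Then $\mathbb Ep(Z)\le C\varepsilon$. Note also that $1/n\le C\varepsilon$.

The case $Z=0$ is covered by our conventions. Otherwise, rescale $Z$ so that its largest row has norm $1$. With probability at least $1-1/n$ we have $\|s\|\le n$, and then $|Z(s_++s_-)|\le n^2$.

For the first assertion, call a row significant if its norm is at least $1/n$. For such a row, $\mathbb P(|\langle z_i,s\rangle|\le n^{-2})\le1/n$. The variables $\langle z_i,s\rangle$ and $\langle z_j,s\rangle$ have opposite signs with probability $\angle(z_i,z_j)/\pi$. If in addition both moduli exceed $n^{-2}$ and $\|s\|\le n$, the event in (5) occurs. Hence all pairs of significant rows satisfy

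$$\angle(z_i,z_j)\le\pi\big(p(Z)+3/n\big).\tag{6}$$

The other rows carry at most a fraction $1/n$ of $\|Z\|^2$. As $\sin^2t\le t$, we get

$$1-\operatorname{corr}(Z)\le2/n+\pi\big(p(Z)+3/n\big),$$

and it remains to take expectations.

For the second assertion, Proposition 2.1 allows us to take $s=x$, so that $Zs=F(x)$. The largest row gives $\|Zs\|\ge1/n$ with probability at least $1-1/n$. Thus, with conditional probability at least $1-p(Z)-2/n$, the output has norm at least $1/n$ and one of its two signed parts has norm at most $n^{-2}$. □

Inequality (6) gives more than an average: all significant outputs have nearly proportional gradients at once. In the linear case, all significant features are almost perfectly correlated, including for the laws of Section 2.2. The i.i.d. assumption cannot be dropped, since a product of permutation matrices has $\operatorname{corr}=1/n$ at every depth.

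### 3.2. An initialization that reaches the limit

**Proposition 3.2.** *Let $N=n$ if $\alpha=1$ and $N=n/2$ if $\alpha=0$. Draw the weights of the bias-free network from the Bernoulli law of parameter $1/N$.*

*Assertion 1: For both splits and every input $x$, $\ \mathbb E\operatorname{corr}(J(x))\le CL^2/n$.*

*Assertion 2: For the random split and $x\sim\mathcal N(0,I)$, $\ \mathbb E\operatorname{bal}(F(x))\ge\frac12-C(L^2/n)^{1/4}$.*

*Proof.* We may assume $L\le\sqrt n/40$, so that $w=14L/\sqrt N\le1/2$. For the exact split, permuting hidden neurons shows that the mirrored half can be chosen uniformly at random in each layer.

The entry $J_{ij}$ counts the *open* paths from input $j$ to output $i$, meaning those whose weights and slopes all equal $1$. Their total number $S=|J|$ has mean $\bar S=n^2/N$.

Condition on the weights and on the activations chosen before a given hidden layer. Any $b$ distinct neurons of this layer all have slope $1$ with probability at most

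$$\frac{N^b}{n(n-1)\cdots(n-b+1)}.$$

Indeed, for $\alpha=0$ each of them needs one prescribed activation, and for $\alpha=1$ the bound is at least $1$.

Consider $k\le4$ paths. Their *pattern* is the sequence $\pi_0,\dots,\pi_L$ of partitions of $\{1,\dots,k\}$ recording which paths share a neuron in each layer. Let $\#\pi$ be the number of blocks and $\pi\wedge\pi'$ the common refinement. At step $\ell$, the paths use $\#(\pi_{\ell-1}\wedge\pi_\ell)$ distinct weights. The expected number of open $k$-tuples with a given pattern is therefore at most

$$n^{\#\pi_0+\#\pi_L}\prod_{\ell=1}^{L-1}N^{\#\pi_\ell}\prod_{\ell=1}^LN^{-\#(\pi_{\ell-1}\wedge\pi_\ell)}=\bar S^{\,1+j/2}\prod_{\ell=1}^LN^{-d(\pi_{\ell-1},\pi_\ell)/2},$$

where $j=\#\pi_0+\#\pi_L-2$ and $d(\pi,\pi')=2\#(\pi\wedge\pi')-\#\pi-\#\pi'$.

We have $d\ge1$ whenever the partition changes. There are at most $15$ partitions, so at most $(14L)^i$ patterns start from a given $\pi_0$ and change $i$ times. For fixed end partitions with $j\le2$, the patterns with at least $j$ changes thus contribute at most

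$$\bar S^{\,1+j/2}\sum_{i\ge j}w^i\le2\bar S\,(28L)^j\le CnL^2.\tag{7}$$

For $\mathbb ES^2$, take $k=2$. The pattern of two disjoint paths contributes at most $\bar S^2$. Every other pattern visits the one-block partition, so it has at least $j$ changes. By (7), $\operatorname{Var}S\le CnL^2$.

For $\mathbb E\|JJ^T\|^2$, take $k=4$, with $\pi_0\in\{12|34,\ 1234\}$ and $\pi_L\in\{14|23,\ 1234\}$. The only patterns with fewer than $j$ changes jump directly from $12|34$ to $14|23$. This jump has $d=4$, so they contribute at most $L\bar S^2N^{-2}\le16L$. Hence $\mathbb E\|JJ^T\|^2\le CnL^2$.

The entries of $J$ are integers, so $\|J\|^2\ge S$. The first assertion follows from

$$\mathbb E\operatorname{corr}(J)\le\mathbb P(S<n/2)+\frac4{n^2}\,\mathbb E\|JJ^T\|^2\le\frac{CL^2}n.$$

For the second assertion, $x$ is independent of $J$ by Proposition 2.1. Fix $J\ne0$ and put $Q_\pm=\|(Jx)_\pm\|^2/\|J\|^2$. Both have mean $1/2$. The Gaussian Poincaré inequality $\operatorname{Var}Q\le\mathbb E\|\nabla Q\|^2$ gives

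$$\operatorname{Var}Q_\pm\le2\|J\|_{\rm op}^2/\|J\|^2\le2\operatorname{corr}(J)^{1/2}.$$

By treating separately $Q_++Q_-\ge1/2$ and its complement, we get

$$\tfrac12-\operatorname{bal}(Jx)\le|Q_+-\tfrac12|+|Q_--\tfrac12|.$$

The left side thus has conditional mean at most $3\operatorname{corr}(J)^{1/4}$, a bound which also holds for $J=0$. Jensen's inequality and the first assertion conclude the proof. □

For linear networks and for ReLU networks with the random split, the critical depth of the best i.i.d. law therefore lies between the orders $\sqrt n$ and $\sqrt n\log^9n$.

### 3.3. Exact split and biases

With the exact split, the slopes are no longer independent of the signal, and Proposition 2.1 fails. A different argument gives a bound in expectation, which also allows biases and compares any two inputs.

In this section, $h^\ell=\phi_\ell(W_\ell h^{\ell-1}+b_\ell)$. Each $b_\ell$ has i.i.d. entries of any law and is independent of everything else. For two inputs $x,x'$, let

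$$P_\ell=\big|(h^\ell(x)-h^\ell(x'))_+\big|,\qquad N_\ell=\big|(h^\ell(x)-h^\ell(x'))_-\big|.$$

We have $P_\ell N_\ell=0$ exactly when no two neurons of layer $\ell$ rank the inputs in opposite ways.

**Proposition 3.3.** *Consider the exact split with any $\alpha\in[0,1]$, and suppose that the weights of layer $j$ have mean $\mu_j\in(0,\infty)$. Put $\Gamma_\ell=\prod_{j\le\ell}n\mu_j(1+\alpha)/2$. For all fixed $x,x'$ and every hidden layer $\ell$,*

$$\mathbb E(P_\ell-N_\ell)=\Gamma_\ell(P_0-N_0),\qquad\mathbb E\sqrt{P_\ell N_\ell}\le\Gamma_\ell\,e^{-\ell/(12\sqrt n)}\sqrt{P_0N_0}.\tag{8}$$

*In the exponent, $\sqrt n$ cannot be replaced by any function that is $o(\sqrt n)$.*

*Proof.* Condition on the layers before $\ell$, and let $v=h^{\ell-1}(x)-h^{\ell-1}(x')$. For a row $w$ of $W_\ell$, put $A=\langle w,v_+\rangle$ and $B=\langle w,v_-\rangle$. These variables are independent because $v_+$ and $v_-$ have disjoint supports. Their means are $\mu_\ell P_{\ell-1}$ and $\mu_\ell N_{\ell-1}$.

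The difference at the corresponding neuron is $A-B$ times a non-negative secant slope. Since $r(t)-r(-t)=(1+\alpha)t$, the slopes of the two activations add up to $1+\alpha$ for a given row and bias. In the expectation of a sum over all neurons, the slope can thus be replaced by $(1+\alpha)/2$. This proves the identity in (8).

For the inequality, assume $P_{\ell-1}N_{\ell-1}>0$, since otherwise $P_\ell N_\ell=0$. Let $t$ be the larger of two medians, one for the size-biased law of $A$ and one for that of $B$. After exchanging $x$ and $x'$ if necessary,

$$\mathbb E[A\mathbf 1_{A>t}]\le\tfrac12\mathbb EA,\qquad\mathbb E[B\mathbf 1_{B\ge t}]\ge\tfrac12\mathbb EB.$$

Put $q=\mathbb P(B\ge t)$, $\eta=1/(2\sqrt n)$ and $\psi=1+\eta\mathbf 1_{B\ge t}$. By independence and $\eta\le1/2$,

$$\mathbb E[A\mathbf 1_{A>B}\,\psi]\le\Big(1-q+\frac{(1+\eta)q}2\Big)\mathbb EA\le\Big(1-\frac q4\Big)\mathbb EA.$$

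We also have

$$\mathbb E[B/\psi]\le\Big(1-\frac\eta3\Big)\mathbb EB,\qquad\mathbb E[\psi]\,\mathbb E[1/\psi]\le1+\eta^2q.$$

Let $\Psi$ be the product of $\psi$ over the $n$ independent rows, and let $\gamma=\Gamma_\ell/\Gamma_{\ell-1}$. Apply the Cauchy–Schwarz inequality and expand $P_\ell$ and $N_\ell$ neuron by neuron:

$$\big(\mathbb E\sqrt{P_\ell N_\ell}\big)^2\le\mathbb E[P_\ell\Psi]\,\mathbb E[N_\ell/\Psi]\le\gamma^2P_{\ell-1}N_{\ell-1}\Big(1-\frac q4\Big)\Big(1-\frac\eta3\Big)(1+\eta^2q)^{n-1}.$$

As $n\eta^2=1/4$, the product of the last three factors is at most $e^{-\eta/3}$. Taking square roots and iterating gives (8).

For optimality, take $\alpha=0$, zero biases and Bernoulli weights of parameter $2/n$, so that $\Gamma_\ell=1$. Let $k=\lfloor\sqrt n\rfloor$ and $x'=0$. Let $x$ have $k$ entries $+1$, $k$ entries $-1$ and zeros elsewhere.

Put $u_\ell=h^\ell(x_+)$ and $u'_\ell=-h^\ell(-x_-)$. These vectors use disjoint rows, so they are independent, and $\mathbb E|u_\ell|=\mathbb E|u'_\ell|=k$. Monotonicity gives $P_\ell\le|u_\ell|$ and $N_\ell\le|u_\ell'|$. Since $A,B$ are now integers, $\min(A,B)\le AB$, and so

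$$\mathbb EP_{\ell+1}\ge\mathbb EP_\ell-\frac2n\,\mathbb E[P_\ell N_\ell]\ge\mathbb EP_\ell-2.$$

Hence $\mathbb E(|u_\ell|-P_\ell)\le2\ell$. Conditioning on the previous layer also gives

$$\operatorname{Var}|u_{\ell+1}|\le\operatorname{Var}|u_\ell|+\mathbb E\|u_\ell\|^2,\qquad\mathbb E\|u_{\ell+1}\|^2\le\mathbb E\|u_\ell\|^2+\frac2n\,\mathbb E|u_\ell|^2.$$

By induction, $\mathbb E\|u_\ell\|^2\le k+4\ell$ and $\operatorname{Var}|u_\ell|\le2k\ell$ for $\ell\le k/4$. The same estimates hold on the negative side, so

$$\mathbb E\sqrt{P_\ell N_\ell}\ge\mathbb E\min(P_\ell,N_\ell)\ge k-4\ell-2\sqrt{2k\ell}.$$

This is $(1-o(1))\sqrt{P_0N_0}$ whenever $\ell=o(\sqrt n)$. □

If $x,x'$ are independent standard Gaussian inputs, then $\mathbb E(P_0+N_0)=\sqrt n\,\mathbb E|P_0-N_0|$. Applying (8) conditionally on the inputs gives

$$\frac{\mathbb E\min(P_\ell,N_\ell)}{\mathbb E(P_\ell+N_\ell)}\le\frac{\sqrt n}2\,e^{-\ell/(12\sqrt n)}.$$

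In this averaged sense, the neurons agree on the order of the two inputs after $O(\sqrt n\log n)$ layers. Unlike Proposition 3.1, this bound weights each network by the size of its signal, so it does not automatically survive a rescaling that depends on the weights.

## 4. Conclusion

We have determined how far the correlation identified in [1] can be postponed by changing the i.i.d. weight law. For bias-free fully connected networks, either linear or with randomly mirrored ReLUs, the answer is $n^{1/2+o(1)}$ layers. A Bernoulli law attains this exponent, and no sparse or heavy-tailed law exceeds it, with or without layer rescaling.

Three questions remain open: removing the factor $\log^9n$, proving the high-probability upper bound for the exact split, and deciding whether $\sqrt n$ is attained for leaky slopes $0<\alpha<1$. Our results describe the network at initialization and make no claim about training. They do not cover convolutions, pooling or residual connections.

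## References

[1] V. Wargnier-Dauchelle, T. Grenier, F. Durand-Dubief, F. Cotton, M. Sdika, Explainable monotonic networks and constrained learning for interpretable classification and weakly supervised anomaly detection, Pattern Recognition (2025).

[2] D. Runje, S. M. Shankaranarayana, Constrained monotonic neural networks, in: Int. Conf. on Machine Learning, 2023.

[3] K. He, X. Zhang, S. Ren, J. Sun, Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification, in: Int. Conf. on Computer Vision, 2015.

[4] P.-J. Hoedt, G. Klambauer, Principled weight initialisation for input-convex neural networks, in: Advances in Neural Inf. Processing Systems, 2023. arXiv:2312.12474.

[5] G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957).

[6] H. Hennion, Limit theorems for products of positive random matrices, Ann. Probab. 25 (1997).

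[7] F. Comets, G. Moreno, A. F. Ramírez, Random polymers on the complete graph, Bernoulli 25 (2019). arXiv:1707.01588.

[8] C. M. Newman, The distribution of Lyapunov exponents: Exact results for random matrices, Commun. Math. Phys. 103 (1986).

[9] B. Hanin, M. Nica, Products of many large random matrices and gradients in deep neural networks, Commun. Math. Phys. 376 (2020).

[10] R. O'Donnell, R. A. Servedio, Learning monotone decision trees in polynomial time, SIAM J. Comput. 37 (2007).

[11] M. Aizenman, H. Kesten, C. M. Newman, Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation, Commun. Math. Phys. 111 (1987).

[12] P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM 53 (2006).

[13] H. Lacoin, New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, Commun. Math. Phys. 294 (2010).

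[14] R. G. Dolgoarshinnykh, S. P. Lalley, Critical scaling for the SIS stochastic epidemic, J. Appl. Probab. 43 (2006).
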